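\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{axiom}[1]{\par\medskip\noindent\textbf{Axiom #1.}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\axO}{\ensuremath{\mathcal O}}
\newcommand{\axC}{\ensuremath{\mathcal C}}
\newcommand{\PS}{\ensuremath{\mathcal{PS}}}
\newcommand{\PSs}{\ensuremath{\mathcal{PS}^*}}
\newcommand{\CG}{\ensuremath{\mathcal{CG}}}
\newcommand{\CGs}{\ensuremath{\mathcal{CG}^*}}
\newcommand{\ind}{\operatorname{ind}}

\title{Axioms for separate continuity of utility\\ and the action spaces on which they suffice}
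\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A utility for a parametrised family of preference orderings is separately continuous if it is continuous in the action for each parameter and in the parameter for each action. When parameters form a normal space and actions form a connected separable space, we show that such a utility exists if and only if the orderings are continuous and satisfy O'Callaghan's axiom of perfect pairwise stability. Neither compactness nor a closed graph is needed. We then classify all action spaces that are Borel subsets of Polish spaces, according to how regular in a metrizable parameter a utility that is continuous in the action can always be made. Continuous, pairwise stable orderings guarantee continuity exactly when the action space is connected or discrete. Orderings with a closed graph guarantee it exactly when the space is connected, or is $\sigma$-compact and each point has a neighbourhood that meets only finitely many cells of every open partition. In every other case the best guarantee is either Baire class one or no Baire class at all, and we determine which. The construction also proves O'Callaghan's conjecture that Levin's joint continuity theorem, for orderings, extends to perfectly normal parameter spaces.
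\end{abstract}

\section{Introduction}\label{sec:intro}

A function of two variables is \emph{separately continuous} if it is continuous in each variable when the other is held fixed. It is \emph{jointly continuous} if it is continuous for the product topology. The value of a bundle at a price system, with weak topologies on an infinite-dimensional commodity space and its dual, has the first property and lacks the second.

This article asks when a family of orderings of a space $A$ of actions, indexed by a space $\Theta$ of parameters, has a separately continuous utility. Each half of the question has been studied. By \citet{Eilenberg} and \citet{Debreu54,Debreu64}, a continuous ordering has a continuous utility if $A$ is connected and separable, or second countable. By \citet{OC}, if $A$ is countable and $\Theta$ is perfectly normal, there is a utility that is continuous in the parameter if and only if preferences are \emph{pairwise stable}: each strict comparison holds on an open set of parameters. Here we want a single utility that does both jobs.

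Earlier work obtains such a utility by aiming for joint continuity \citep{Hildenbrand,MasColell,Levin,CCM,CC}. It assumes that preferences have a closed graph and that $A$ is locally compact, or at least a hemicompact $k$-space. Another line of work drops these assumptions and settles for measurability in the parameter \citep{Aumann,Mauldin,Burgess}. Its strongest result is due to \citet{JM}: on Polish spaces, a Borel family of continuous orderings has a Borel utility that is continuous in the action. Our results locate the boundary between continuity and mere measurability.

\subsection{Motivation}

When both topologies are coarse, the closed graph axiom fails for the simplest preferences.

\begin{example}\label{ex:linear}
Let $A$ and $\Theta$ be the closed unit ball of $\ell^2$ with the weak topology, and rank actions at $\theta$ by $\langle a,\theta\rangle$. Let $e_n$ be the $n$th unit vector. For $n\geq2$, the actions $e_1$ and $e_n$ are indifferent at $\theta_n=(e_1+e_n)/2$. But $e_n\to0$ and $\theta_n\to e_1/2$, and at this limit $e_1$ is strictly preferred to $0$. So the graph of weak preference is not closed, and no representation is jointly continuous.
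\end{example}

In such settings separate continuity is the appropriate goal. The obvious axioms are continuity of each ordering and pairwise stability. The next example shows that they can fall far short, even when both spaces are compact subsets of the line.

\begin{example}\label{ex:outside}
Let $\Theta=[0,1]$ and $A=[0,1]\cup\{2\}$, and fix any $S\subseteq\Theta$. Type $\theta$ gives a location $a\in[0,1]$ the payoff $-|a-\theta|$. She gives the outside option $2$ the payoff $1$ if $\theta\in S$ and $0$ otherwise. Each ordering is continuous. Preferences are pairwise stable, because all types but at most one strictly prefer the outside option to a given location. Yet if a representation $U$ is continuous in the action, then
\[
S=\Bigl\{\theta: U(2,\theta)>\sup_{a\in\Q\cap[0,1]}U(a,\theta)\Bigr\}.
\]
If $S$ is not Lebesgue measurable, $U$ cannot even be measurable in the parameter.
\end{example}

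It turns out that the trouble in Example~\ref{ex:outside} is the disconnectedness of $A$. On a connected separable space of any dimension, the obvious axioms suffice.

\subsection{Overview}

Theorem~\ref{thm:connected} concerns a connected separable $A$ and a normal $\Theta$. It shows that continuous orderings have a separately continuous representation if and only if they are perfectly pairwise stable. This is the axiom that \citet{OC} introduced for countable action sets. Theorem~\ref{thm:tame} allows $A$ to be disconnected and assumes a closed graph (a perfectly closed one if $\Theta$ is normal but not perfectly normal). It requires $A$ to be second countable, $\sigma$-compact and \emph{tame}, a condition that both local compactness and local connectedness imply.

Our main result, Theorem~\ref{thm:main}, shows that among Borel subsets of Polish spaces there are no further cases, and it measures the failure on the remaining spaces. Call the \emph{index} of $A$ the least Baire class in a metrizable parameter that the axioms guarantee for a utility that is continuous in the action. The index is always $0$, $1$ or $\infty$, and it can be read off the topology of $A$. Some values follow.

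\begin{center}
\begin{tabular}{lcc}
\hline
Action space & Continuous and & Closed graph\\
 & pairwise stable & \\
\hline
Closed convex set in a separable Banach space & $0$ & $0$\\
The integers & $0$ & $0$\\
$\{0,1,\frac12,\frac13,\dots\}$ & $1$ & $0$\\
The rationals & $1$ & $1$\\
$[0,1]$ and one isolated action & $\infty$ & $0$\\
$\ell^2$ and one isolated action & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}

In the third row, pairwise stable continuous orderings have one utility that is continuous in the action and another that is continuous in the parameter, but possibly none that is both. The last row shows that the Borel utility of \citet{JM} admits no uniform bound on its class, even when the graph is closed and $\Theta$ is compact.

The positive results share a construction, which has three steps.

First, we enclose a threshold between a set of low actions and a set of high actions. We pick an action that lies strictly between them and toss a fair coin to decide which set it joins. The probability of picking each action depends continuously on the parameter. This is a random form of the dyadic construction in Urysohn's lemma and in its order-theoretic version \citep{Nachbin}.

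Second, there may be no action in between. We therefore also allow a move that enlarges both sets without a toss. A run that ends with only such moves leaves a jump in utility. Tameness lets us confine these jumps to places where $A$ is disconnected.

Third, we record the probability that a given action ends above the threshold. This probability and its complement are both lower semicontinuous in the parameter, so it is continuous. A weighted sum of countably many such probabilities is the utility.

Section~\ref{sec:model} gives the definitions and axioms. Section~\ref{sec:separate} contains the representation theorems and Section~\ref{sec:class} the classification. Section~\ref{sec:joint} proves Conjecture~1 of \citet{OC} and, for second countable locally compact $A$, supplies the extension to normal parameter spaces asked for in his final remark. A closing remark and an appendix of proofs follow.

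\section{Actions, parameters and axioms}\label{sec:model}

Both $A$ and $\Theta$ are nonempty topological spaces. No separation axiom is assumed unless stated. In particular, compact sets need not be Hausdorff. A set is \emph{clopen} if it is closed and open, and $F_\sigma$ if it is a countable union of closed sets. We write $\N=\{1,2,\dots\}$.

\subsection{The parameter space}

A \emph{zero set} is the set where some continuous real function vanishes, and a \emph{cozero set} is the complement of a zero set. Cozero sets are open and $F_\sigma$. They are closed under finite intersections and countable unions. The space $\Theta$ is \emph{normal} if disjoint closed sets have disjoint neighbourhoods. By Urysohn's lemma, every open $F_\sigma$ set is then cozero. A normal space is \emph{perfectly normal} if all its open sets are $F_\sigma$. Metrizable spaces are perfectly normal, and compact Hausdorff spaces are normal.

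For metrizable $\Theta$ we use the Borel hierarchy, in which $\mathbf\Sigma^0_1$ is the class of open sets and $\mathbf\Sigma^0_2$ is the class of $F_\sigma$ sets. For a countable ordinal $\alpha$, a real function is of \emph{(Baire) class $\alpha$} if preimages of open sets belong to $\mathbf\Sigma^0_{\alpha+1}$; see \citet[Sections 22 and 24]{Kechris}. Class zero is continuity. The \emph{Cantor space} is $\{0,1\}^{\N}$.

\subsection{The action space}

The space $A$ is \emph{$\sigma$-compact} if it is a countable union of compact sets. It is \emph{locally compact} if every point has a compact neighbourhood. We need one less familiar notion, a local and relative form of what \citet{Staum} calls mild compactness.

\begin{definition}\label{def:tame}
A set $W\subseteq A$ is \emph{narrow} if it meets only finitely many cells of every partition of $A$ into open sets. The space $A$ is \emph{tame} if every point has a narrow neighbourhood.
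\end{definition}

Subsets and finite unions of narrow sets are narrow. So are compact sets and connected sets. Hence locally compact spaces, locally connected spaces and connected spaces are tame. The finitely supported sequences in $\ell^2$, together with one isolated action, form a tame $\sigma$-compact space that is neither connected nor locally compact. The rationals are not tame: inside any interval, an increasing sequence of irrationals with an irrational limit cuts $\Q$ into infinitely many open cells.

\subsection{Ordering and continuity given the parameter}

\emph{Preferences} are a family $\{\prec_\theta:\theta\in\Theta\}$ of binary relations on $A$, where $a\prec_\theta b$ means that $b$ is strictly preferred to $a$ at $\theta$. We write $a\precsim_\theta b$ when $b\prec_\theta a$ fails, and $a\sim_\theta b$ when $a\precsim_\theta b$ and $b\precsim_\theta a$.

\begin{axiom}{\axO}
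Each $\prec_\theta$ is asymmetric and negatively transitive. Equivalently, each $\precsim_\theta$ is complete and transitive.
\end{axiom}

\begin{axiom}{\axC}
For all $\theta$ and $b$, the sets $\{a:a\prec_\theta b\}$ and $\{a:b\prec_\theta a\}$ are open in $A$.
\end{axiom}

A \emph{representation} is a function $U:A\times\Theta\to\R$ such that $a\prec_\theta b$ if and only if $U(a,\theta)<U(b,\theta)$. For metrizable $\Theta$, a representation is \emph{of class $\alpha$} if every $U(\cdot,\theta)$ is continuous and every $U(a,\cdot)$ is of class $\alpha$. Thus the representations of class zero are the separately continuous ones.

\subsection{Stability across parameters}

The first axiom below is pairwise stability \citep{GS}. The second is perfect pairwise stability \citep{OC}.

\begin{axiom}{\PS}
For all $a$ and $b$, the set $\{\theta:a\prec_\theta b\}$ is open.
\end{axiom}

\begin{axiom}{\PSs}
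For all $a$ and $b$, the set $\{\theta:a\prec_\theta b\}$ is open and $F_\sigma$.
\end{axiom}

The \emph{graph} of preferences is $\{(\theta,a,b):a\precsim_\theta b\}$. The next axiom goes back to \citet{Hildenbrand}. The one after it is our reading of the ``perfectly closed graph'' that \citet[Section 5]{OC} suggests.

\begin{axiom}{\CG}
The graph is closed in $\Theta\times A^2$.
\end{axiom}

\begin{axiom}{\CGs}
The graph is a zero set in $\Theta\times A^2$.
\end{axiom}

\subsection{Relating the axioms}

\begin{remark}\label{rem:relate}
Clearly \CGs\ implies \CG. Taking sections of the complement of the graph shows that \CG\ implies \axC\ and \PS. If $A$ is discrete, \PS\ implies \CG. If $\Theta$ is perfectly normal, \PS\ and \PSs\ coincide.
\end{remark}

\begin{remark}\label{rem:necessary}
A separately continuous representation $U$ forces \axO, \axC\ and \PSs, because $\{\theta:a\prec_\theta b\}$ is the set where the continuous function $U(b,\cdot)-U(a,\cdot)$ is positive. A jointly continuous one also forces \CGs, because the graph is the zero set of $\max\{U(a,\theta)-U(b,\theta),0\}$.
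\end{remark}

\section{Separate continuity of utility}\label{sec:separate}

\subsection{Connected action spaces}\label{sec:connected}

\begin{theorem}\label{thm:connected}
Suppose that $A$ is connected and separable and that $\Theta$ is normal. Then a separately continuous representation exists if and only if \axO, \axC\ and \PSs\ hold.
\end{theorem}

When $\Theta$ is a point, this is Eilenberg's theorem. Neither space has to be metrizable. For instance, $A$ may be any convex subset of a separable normed space, with the norm or the weak topology, and $\Theta$ may be any weak$^*$ compact set of beliefs.

We set up the construction in enough generality for all later uses. For the rest of this subsection, assume \axO, \axC\ and \PS, and fix a countable dense set $D\subseteq A$. Connectedness is not needed until the proof of Theorem~\ref{thm:connected}.

For $X,Y\subseteq A$, write $X\prec_\theta Y$ if $x\prec_\theta y$ for all $x\in X$ and $y\in Y$. We omit the braces around singletons. A \emph{bracket} is a pair $(L,H)$ of nonempty compact subsets of $A$. Put
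\[
\Omega(L,H)=\{\theta:L\prec_\theta H\}.
\]
The bracket is \emph{tight} at $\theta\in\Omega(L,H)$ if no action $a$ satisfies $L\prec_\theta a\prec_\theta H$. Let $J(L,H)$ be the set of $\theta\in\Omega(L,H)$ at which it is tight.

\begin{lemma}[proof on page \pageref{pf:tight}]\label{lem:tight}
Let $\theta\in\Omega(L,H)$.
\begin{enumerate}
\item[(a)] If $(L,H)$ is not tight at $\theta$, then $L\prec_\theta y\prec_\theta H$ for some $y\in D$.
\item[(b)] If it is tight at $\theta$, then its \emph{cut} $E_\theta=\{a:a\prec_\theta H\}$ is clopen, with complement $\{a:L\prec_\theta a\}$, and $E_\theta\prec_\theta A\setminus E_\theta$. Every bracket $(L',H')$ with $L\subseteq L'\subseteq E_\theta$ and $H\subseteq H'\subseteq A\setminus E_\theta$ is tight at $\theta$ and has the same cut.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:scheme}
A \emph{scheme} is a countable rooted tree with the following data.
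\begin{enumerate}
\item Each node $s$ has a bracket $(L_s,H_s)$ and a \emph{domain} $\Omega_s\subseteq\Omega(L_s,H_s)$, with equality at the root.
\item The children of $s$ are partitioned into \emph{moves}, of two kinds. A \emph{bisection} at $y\in D$ consists of two children, with brackets $(L_s\cup\{y\},H_s)$ and $(L_s,H_s\cup\{y\})$. An \emph{extension} consists of one child $t$, with $L_s\subseteq L_t$ and $H_s\subseteq H_t$.
\item A move at $s$ is \emph{available} at $\theta$ if $\theta$ lies in $\Omega_s$ and in the domain of each child in the move. Each move $m$ has a \emph{weight} $\lambda_m:\Theta\to[0,1]$, which vanishes where $m$ is not available. The weights of the moves at $s$ sum to one on $\Omega_s$.
\end{enumerate}
\end{definition}

For $\theta$ in the domain of the root, a scheme generates a random \emph{run} $s_0,s_1,\dots$, starting from the root $s_0$. At each node, choose move $m$ with probability $\lambda_m(\theta)$. If $m$ is a bisection, choose between its children with a fair coin. Write $P_\theta$ for the law of the run. Almost surely, $\theta\in\Omega_{s_n}$ for all $n$.

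A scheme is \emph{proper} if it has no extensions, or if $A$ is second countable and there are compact sets $K_1\subseteq K_2\subseteq\cdots$ with union $A$ such that:
\begin{enumerate}
\item[(P1)] $K_n\subseteq L_t\cup H_t$ for every node $t$ of depth $n$ that is reached by an extension;
\item[(P2)] for each $\theta$ in the domain of the root and $P_\theta$-almost every run with only finitely many bisections, some clopen set $E$ satisfies $E\subseteq\bigcup_nL_{s_n}$ and $A\setminus E\subseteq\bigcup_nH_{s_n}$.
\end{enumerate}
A countable family of brackets is \emph{separating} if, whenever $a\prec_\theta b$, it contains a bracket $(L,H)$ such that $L\prec_\theta H$, $a\precsim_\theta l$ for some $l\in L$, and $h\precsim_\theta b$ for some $h\in H$.

\begin{lemma}[proof on page \pageref{pf:scheme}]\label{lem:scheme}
Suppose there is a separating family of brackets $(L,H)$, each of which has $\Omega(L,H)$ cozero and is the root bracket of a proper scheme.
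\begin{enumerate}
\item[(a)] If all weights are lower semicontinuous, there is a separately continuous representation.
\item[(b)] If $\Theta$ is metrizable and all weights are indicators of $F_\sigma$ sets, there is a representation of class one.
\end{enumerate}
\end{lemma}

Suitable weights for part (a) are easy to find.

\begin{remark}\label{rem:weights}
Suppose that the tree, its brackets, its domains and its moves are given. Suppose also that every domain is cozero and that some move at $s$ is available at each $\theta\in\Omega_s$. Number the moves at $s$ by $m=1,2,\dots$, and choose continuous functions $g_m:\Theta\to[0,2^{-m}]$ that are positive exactly where $m$ is available. Then $g=\sum_mg_m$ is continuous and is positive exactly on the open set $\Omega_s$. Setting $\lambda_m=g_m/g$ on $\Omega_s$ and $\lambda_m=0$ elsewhere gives lower semicontinuous weights.
\end{remark}

\begin{proof}[\textsc{Proof of Theorem~\ref{thm:connected}}]
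Necessity is Remark~\ref{rem:necessary}. For sufficiency, note that the cut of a tight bracket is clopen, contains $L$ and misses $H$. Since $A$ is connected, no bracket is ever tight. If $a\prec_\theta b$, two applications of Lemma~\ref{lem:tight}(a) give $d,e\in D$ with $a\prec_\theta d\prec_\theta e\prec_\theta b$. So the brackets $(\{d\},\{e\})$ with $d,e\in D$ form a separating family.

From each of them, grow the tree whose moves at every node are the bisections at the points of $D$. Let $\Omega_s=\Omega(L_s,H_s)$. All brackets are pairs of finite sets, so all domains are cozero by \PSs\ and normality. By Lemma~\ref{lem:tight}(a), some bisection is available at each $\theta\in\Omega_s$. Remark~\ref{rem:weights} supplies lower semicontinuous weights. These schemes have no extensions, so Lemma~\ref{lem:scheme}(a) applies.
\end{proof}

\subsection{Extension to disconnected action spaces}\label{sec:tame}

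By Example~\ref{ex:outside}, disconnected spaces call for a stronger axiom than pairwise stability.

\begin{theorem}\label{thm:tame}
Suppose that $A$ is second countable, $\sigma$-compact and tame, and that \axO\ holds. Suppose also that either $\Theta$ is perfectly normal and \CG\ holds, or $\Theta$ is normal and \CGs\ holds. Then there is a separately continuous representation.
\end{theorem}

Tameness enters through the next lemma. A \emph{trace} on a set $W$ is a set $E\cap W$ with $E$ clopen in $A$.

\begin{lemma}[proof on page \pageref{pf:narrow}]\label{lem:narrow}
Let $A$ be second countable and let $W\subseteq A$ be narrow.
\begin{enumerate}
\item[(a)] There are only countably many traces on $W$.
\item[(b)] Under \axO\ and \CG, for every bracket $(L,H)$ the map $\theta\mapsto E_\theta\cap W$ is locally constant on $J(L,H)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textsc{Proof of Theorem~\ref{thm:tame}}]
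In both cases \CG\ holds, and hence so do \axC\ and \PS. Fix a countable dense set $D$ and compact sets $K_1\subseteq K_2\subseteq\cdots$ with union $A$. Each $K_n$ is covered by finitely many narrow open sets. So there are narrow open sets $W_1\subseteq W_2\subseteq\cdots$ with $K_n\subseteq W_n$.

\emph{Step 1: every $\Omega(L,H)$ is cozero.} It is open by \CG\ and the compactness of $L\times H$. This settles the perfectly normal case. Under \CGs\ there is a continuous $g\geq0$ on $\Theta\times A^2$ such that $g(\theta,a,b)>0$ exactly when $a\prec_\theta b$. The function $\theta\mapsto\min_{L\times H}g(\theta,\cdot,\cdot)$ is continuous and is positive exactly on $\Omega(L,H)$.

\emph{Step 2: a separating family.} Take all pairs of nonempty sets of the form $K_n\cap\overline V$, with $V$ in a countable base. To see that this family is separating, it is enough to show that if $a\prec_\theta b$, then $a$ and $b$ have closed neighbourhoods $X$ and $Y$ with $X\prec_\theta Y$. If there are $y,y'$ with $a\prec_\theta y\prec_\theta y'\prec_\theta b$, take $X=\{x:x\precsim_\theta y\}$ and $Y=\{x:y'\precsim_\theta x\}$. Otherwise there is a $c$ with $a\prec_\theta c\precsim_\theta b$ such that $(\{a\},\{c\})$ is tight at $\theta$. Take its cut and the complement of its cut.

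\emph{Step 3: the trees.} Grow a tree from each bracket in this family as follows. Nodes reached by an extension carry a \emph{label}. All other nodes, including the root, are unlabelled. At a node $s$ of depth $n-1$ the moves are:
\begin{itemize}
\item a bisection at each $y\in D$;
\item an extension for each trace $T$ on $W_n$, subject to $T\cap W_{n-1}$ being the label of $s$ if $s$ has a label. The child has label $T$ and bracket
\[
\bigl(L_s\cup(K_n\cap T),\ H_s\cup(K_n\setminus T)\bigr).
\]
\end{itemize}
The added sets are clopen in $K_n$, hence compact. The tree is countable by Lemma~\ref{lem:narrow}(a). An unlabelled node $t$ has domain $\Omega(L_t,H_t)$. A node $t$ of depth $n$ with label $T$ has domain
\[
\Omega_t=\Omega(L_t,H_t)\setminus\{\theta\in J(L_t,H_t):E_\theta\cap W_n\neq T\}.
\]
Thus the label is a commitment: wherever in its domain the bracket is tight, the cut agrees with the label.

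\emph{Step 4: the domains are cozero.} Only labelled nodes $t$ need attention. Write $\Omega=\Omega(L_t,H_t)$, $J=J(L_t,H_t)$ and $J^T=\{\theta\in J:E_\theta\cap W_n=T\}$. By Lemma~\ref{lem:tight}(a) and Step 1,
\[
\Omega\setminus J=\bigcup_{y\in D}\Omega(L_t,\{y\})\cap\Omega(\{y\},H_t)
\]
is cozero. Hence $J$ is relatively closed in $\Omega$. By Lemma~\ref{lem:narrow}(b), so are $J^T$ and $J\setminus J^T$. Therefore $\Omega_t=\Omega\setminus(J\setminus J^T)$ is open. It also equals $(\Omega\setminus J)\cup J^T$, which is $F_\sigma$ because $\Omega$ and $\Omega\setminus J$ are. By normality it is cozero.

\emph{Step 5: some move is available.} Let $s$ have depth $n-1$ and let $\theta\in\Omega_s$. If the bracket of $s$ is not tight at $\theta$, a bisection is available by Lemma~\ref{lem:tight}(a). If it is tight, put $T=E_\theta\cap W_n$. By the definition of $\Omega_s$, the set $T\cap W_{n-1}$ is the label of $s$ if there is one. So $T$ defines an extension. By Lemma~\ref{lem:tight}(b), the bracket of its child $t$ is tight at $\theta$ with the same cut. Hence $\theta\in\Omega_t$. Remark~\ref{rem:weights} now gives lower semicontinuous weights.

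\emph{Step 6: the schemes are proper.} Condition (P1) holds by construction. In a run with finitely many bisections, the nodes $s_n$ carry labels $T_n$ for all $n\geq N$, say, and $T_{n+1}\cap W_n=T_n$. Put $E=\bigcup_{n\geq N}T_n$. Then $E\cap W_n=T_n$ is clopen in $W_n$ for $n\geq N$. The open sets $W_n$ cover $A$, so $E$ is clopen. Moreover $K_n\cap E\subseteq L_{s_n}$ and $K_n\setminus E\subseteq H_{s_n}$ for $n\geq N$. This proves (P2), and Lemma~\ref{lem:scheme}(a) completes the proof.
\end{proof}

\section{Classification of action spaces}\label{sec:class}

Let $\ind_{\PS}(A)$ be the least countable ordinal $\alpha$ with the following property: for every metrizable $\Theta$, all preferences on $A$ that satisfy \axO, \axC\ and \PS\ have a representation of class $\alpha$. If there is no such ordinal, put $\ind_{\PS}(A)=\infty$. Define $\ind_{\CG}(A)$ in the same way from the axioms \axO\ and \CG.

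\begin{theorem}\label{thm:main}
Let $A$ be a nonempty Borel subset of a Polish space. Then
\[
\ind_{\PS}(A)=
\begin{cases}
0&\text{if $A$ is connected or discrete,}\\
1&\text{if $A$ is countable and not discrete,}\\
\infty&\text{if $A$ is uncountable and disconnected,}
\end{cases}
\]
and
\[
\ind_{\CG}(A)=
\begin{cases}
0&\text{if $A$ is connected, or is $\sigma$-compact and tame,}\\
1&\text{if $A$ is $\sigma$-compact and not tame,}\\
\infty&\text{if $A$ is disconnected and not $\sigma$-compact.}
\end{cases}
\]
The indices are unchanged if $\Theta$ is restricted to be the Cantor space.
\end{theorem}

In each display the three cases are exclusive and exhaustive. The proof rests on Section~\ref{sec:separate} and three propositions.

\subsection{Action spaces of index one}

Without tameness, the scheme of Theorem~\ref{thm:tame} can be run with discontinuous weights, bisecting whenever this is possible. The cost is one Baire class. For $\sigma$-compact sets of actions in a Polish space, Borel dependence on a Polish parameter was obtained by \citet{Mauldin}, who needs only a Borel graph.

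\begin{proposition}[proof on page \pageref{pf:one}]\label{prop:one}
Let $A$ be second countable, let $\Theta$ be metrizable and let \axO\ hold. There is a representation of class one if
\begin{enumerate}
\item[(a)] $A$ is countable and \axC\ and \PS\ hold, or
\item[(b)] $A$ is $\sigma$-compact and \CG\ holds.
\end{enumerate}
\end{proposition}

The next result shows that this cost cannot be avoided. In its proof, a small change in the parameter breaks a tie just below a jump in utility and creates a new tie there. Continuity in the parameter preserves the size of the jump. After infinitely many changes, the jump sits at a limit point of $A$.

\begin{proposition}[proof on page \pageref{pf:notzero}]\label{prop:notzero}
Let $A$ be metrizable and let $\Theta$ be the Cantor space.
\begin{enumerate}
\item[(a)] If $A$ is countable and not discrete, some preferences satisfy \axO, \axC\ and \PS\ and have no separately continuous representation.
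\item[(b)] If $A$ is not tame, some preferences satisfy \axO\ and \CG\ and have no separately continuous representation.
\end{enumerate}
\end{proposition}

\citet[Section 4]{OC} notes that his joint continuity result does not extend to $A=\Q$. By part (b), even separate continuity can fail there, and it can do so with a closed graph.

\subsection{Action spaces of infinite index}

Example~\ref{ex:outside} encodes an arbitrary set of parameters in the presence of a jump. If $A$ is not $\sigma$-compact, any Borel set can be encoded while keeping the graph closed.

\begin{proposition}[proof on page \pageref{pf:infinite}]\label{prop:infinite}
Let $A$ be a disconnected Borel subset of a Polish space.
\begin{enumerate}
\item[(a)] Suppose $A$ is uncountable. Some preferences indexed by the Cantor space satisfy \axO, \axC\ and \PS, and have no representation that is continuous in the action and measurable in the parameter for the completed coin-tossing measure.
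\item[(b)] Suppose $A$ is not $\sigma$-compact. For each countable ordinal $\alpha$, some preferences indexed by the Cantor space satisfy \axO\ and \CG\ and have no representation of class $\alpha$.
\item[(c)] Suppose $A$ is not $\sigma$-compact. Some preferences indexed by a coanalytic subset of the Cantor space satisfy \axO\ and \CG, and have no representation that is continuous in the action and Borel in the parameter.
\end{enumerate}
\end{proposition}

The preferences in (b) do have a Borel representation that is continuous in the action, by \citet{JM}. Part (c) shows that their theorem fails if the parameter space is only assumed to be separable and metrizable.

\begin{proof}[\textsc{Proof of Theorem~\ref{thm:main}}]
The space $A$ is separable and metrizable, and every metrizable $\Theta$ is perfectly normal. If $A$ is connected, both indices are zero by Theorem~\ref{thm:connected} and Remark~\ref{rem:relate}. If $A$ is $\sigma$-compact and tame, then $\ind_{\CG}(A)=0$ by Theorem~\ref{thm:tame}. If $A$ is discrete, it is countable and tame, and \PS\ implies \CG. So $\ind_{\PS}(A)=0$ as well; this case is Theorem~1 of \citet{OC}.

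In the two middle cases, Proposition~\ref{prop:one} shows that the index is at most one and Proposition~\ref{prop:notzero} shows that it is not zero. The last cases follow from parts (a) and (b) of Proposition~\ref{prop:infinite}. All these lower bounds use the Cantor space.
\end{proof}

\section{Extensions to joint continuity}\label{sec:joint}

\citet{Levin} proved that \CG\ yields a jointly continuous utility when $A$ is second countable, locally compact and Hausdorff and $\Theta$ is metrizable. (His theorem also covers incomplete preferences, which we do not treat.) When $A$ is locally compact, the utility of Theorem~\ref{thm:tame} can be taken jointly continuous. This removes metrizability of $\Theta$ without any appeal to Levin's theorem.

\begin{corollary}[proof on page \pageref{pf:joint}]\label{cor:joint}
Let $A$ be second countable and locally compact.
\begin{enumerate}
\item[(a)] If $\Theta$ is perfectly normal, a jointly continuous representation exists if and only if \axO\ and \CG\ hold.
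\item[(b)] If $\Theta$ is normal, a jointly continuous representation exists if and only if \axO\ and \CGs\ hold.
\end{enumerate}
\end{corollary}

Part (a) is Conjecture~1 of \citet{OC}. Part (b) extends his Corollary~2 to uncountable action spaces. The obstacle he identifies is that uncountably many pseudometrics, one for each pair of actions, cannot be summed. It does not arise here, because countably many brackets carry all the comparisons that are needed.

\section{A final remark}

Theorem~\ref{thm:main} classifies action spaces. On a space of positive index it does not say which particular preferences have a separately continuous representation. Propositions~\ref{prop:notzero} and~\ref{prop:infinite} exhibit two obstructions: a jump can be carried to a limit point of $A$, or the set of parameters at which a jump occurs can be too complicated. We do not know whether, for Polish spaces and closed graphs, every failure comes from one of these two sources.

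\appendix
\section{Proofs}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:tight}}]\label{pf:tight}
The set $L$ has a best element $l$ at $\theta$. Otherwise the open sets $\{a:a\prec_\theta x\}$ with $x\in L$ would cover $L$, and the best $x$ in a finite subcover would be left uncovered. Likewise $H$ has a worst element $h$. Hence
\[
\{a:a\prec_\theta H\}=\{a:a\prec_\theta h\}\quad\text{and}\quad\{a:L\prec_\theta a\}=\{a:l\prec_\theta a\}
\]
are open. They cover $A$, by negative transitivity and $l\prec_\theta h$. If they intersect, their intersection meets $D$, which proves (a).

Otherwise they are complementary, so $E_\theta$ is clopen. If $a\in E_\theta$ and $b\notin E_\theta$, then $a\precsim_\theta l\prec_\theta h\precsim_\theta b$. In particular $L'\prec_\theta H'$ for $(L',H')$ as in (b). An action strictly between $L'$ and $H'$ would be strictly between $L$ and $H$, so $(L',H')$ is tight. Its cut is $E_\theta$, because $E_\theta\subseteq\{a:a\prec_\theta H'\}\subseteq\{a:a\prec_\theta H\}$.
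\end{proof}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:scheme}}]\label{pf:scheme}
Steps 1 to 4 concern a single proper scheme. Let $\Omega$ be the domain of its root. For a node $s$ put
\begin{align*}
L_s^\theta&=L_s\cup\{a:a\prec_\theta l\text{ for some }l\in L_s\},\\
H_s^\theta&=H_s\cup\{a:h\prec_\theta a\text{ for some }h\in H_s\}.
\end{align*}
Fix $\theta\in\Omega$ and discard the null set of runs on which $\theta\notin\Omega_{s_n}$ for some $n$. Along a run, both sets increase and $L_{s_n}^\theta\prec_\theta H_{s_n}^\theta$. Their unions $L_\infty$ and $H_\infty$ therefore satisfy $L_\infty\prec_\theta H_\infty$. In particular they are disjoint.

Say that $a$ is \emph{inside} $s$ if $L_s\prec_\theta a\prec_\theta H_s$. Say that $a$ is \emph{outside} $s$ if $a\prec_\theta l$ for some $l\in L_s$ or $h\prec_\theta a$ for some $h\in H_s$.

\emph{Step 1: for each $a$, almost every run with infinitely many bisections reaches a node that $a$ is outside.} Let $w_n$ equal $2$ if $a$ is inside $s_n$, $0$ if $a$ is outside $s_n$, and $1$ otherwise. Since the sets in a bracket only grow, $w_n$ never increases. Consider a bisection at $y$ that is available at $\theta$, so that $y$ is inside $s_n$.
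\begin{itemize}
\item If $w_n=2$ and $a\sim_\theta y$, then $w_{n+1}=1$ at both children.
\item If $w_n=2$ and $a\not\sim_\theta y$, then $w_{n+1}=0$ at one child.
\item If $w_n=1$, then $a$ is not inside $s_n$, so $a\not\sim_\theta y$. Again $w_{n+1}=0$ at one child.
\end{itemize}
In each case the average of $w_{n+1}$ over the two children is at most $w_n/2$. Let $\beta_n$ count the bisections among the first $n$ moves. By induction, $2^{\beta_n}w_n$ has expectation at most $2$. By Fatou's lemma, the event that $\beta_n\to\infty$ while $w_n\geq1$ for all $n$ is null.

\emph{Step 2: a monotone function.} For $\theta\in\Omega$ define
\[
u(a,\theta)=P_\theta(a\in H_\infty),\qquad \bar u(a,\theta)=P_\theta(a\in L_\infty),
\]
and set both to zero for $\theta\notin\Omega$. Let $\theta\in\Omega$. A run has infinitely many bisections or infinitely many extensions. By Step 1 and (P1), each action lies in $L_\infty\cup H_\infty$ almost surely. Hence $u+\bar u=1$ on $A\times\Omega$.

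If $a\precsim_\theta b$, the events $a\in H_\infty$ and $b\in L_\infty$ are disjoint. So $u(a,\theta)\leq1-\bar u(b,\theta)=u(b,\theta)$. Also $u(\cdot,\theta)$ is $0$ on $L_{s_0}$ and $1$ on $H_{s_0}$.

Let $p_s(\theta)$ be the probability that the run visits $s$, with $p_s=0$ off $\Omega$. It is the product of the indicator of $\Omega$, finitely many weights and a power of $\frac12$. Writing $|s|$ for the depth of $s$, we have
\begin{equation}\label{eq:u}
u(a,\theta)=\sup_n\sum_{|s|=n}p_s(\theta)\,\mathbf 1[a\in H_s^\theta],\qquad
\bar u(a,\theta)=\sup_n\sum_{|s|=n}p_s(\theta)\,\mathbf 1[a\in L_s^\theta].
\end{equation}

\emph{Step 3: continuity in the action.} Fix $\theta\in\Omega$. Suppose first that there are no extensions. By Step 1, \eqref{eq:u} remains true if $H_s^\theta$ and $L_s^\theta$ are replaced by their open subsets $\bigcup_{h\in H_s}\{a:h\prec_\theta a\}$ and $\bigcup_{l\in L_s}\{a:a\prec_\theta l\}$. So $u(\cdot,\theta)$ and $1-u(\cdot,\theta)$ are both lower semicontinuous, and $u(\cdot,\theta)$ is continuous.

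Otherwise $A$ is second countable, and it suffices to consider a sequence $a_j\to a$. Almost surely, $a$ has a neighbourhood that is contained in $L_\infty$ or in $H_\infty$. For runs with infinitely many bisections this follows from Step 1 and \axC. For the other runs it follows from (P2). So $\mathbf 1[a_j\in H_\infty]\to\mathbf 1[a\in H_\infty]$ almost surely. Bounded convergence gives $u(a_j,\theta)\to u(a,\theta)$.

\emph{Step 4: dependence on the parameter.} Let $\mathcal L$ be the class of open subsets of $\Theta$ in case (a), and of $F_\sigma$ subsets in case (b). It contains the open sets and is closed under finite intersections and countable unions. Call $f:\Theta\to[0,\infty)$ \emph{lower} if $\{f>r\}\in\mathcal L$ for every real $r$. Lower functions are closed under finite sums, finite products and finite-valued countable suprema. Hence they are closed under convergent series. The weights are lower, and so is each $p_s$.

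For fixed $a$, the set $\{\theta:a\in H_s^\theta\}$ is either $\Theta$ or $\bigcup_{h\in H_s}\{\theta:h\prec_\theta a\}$. It is open by \PS, and the same holds for $L_s^\theta$. By \eqref{eq:u}, both $u(a,\cdot)$ and $\bar u(a,\cdot)$ are lower.

\emph{Step 5: the utility.} List the separating family as $(L^i,H^i)$, $i\in\N$, with repetitions if necessary. Let $u_i$ and $\bar u_i$ come from the corresponding schemes. Choose continuous $f_i:\Theta\to[0,2^{-i}]$ that are positive exactly on $\Omega(L^i,H^i)$, and put
\begin{equation}\label{eq:U}
U=\sum_if_iu_i,\qquad\bar U=\sum_if_i\bar u_i,\qquad F=\sum_if_i.
\end{equation}
Then $U(a,\theta)+\bar U(a,\theta)=F(\theta)$, and $F$ is continuous. By Step 3 and uniform convergence, each $U(\cdot,\theta)$ is continuous.

By Step 2, $a\precsim_\theta b$ implies $u_i(a,\theta)\leq u_i(b,\theta)$ for all $i$. If $a\prec_\theta b$, the separating property also gives an $i$ with $f_i(\theta)>0$, $u_i(a,\theta)=0$ and $u_i(b,\theta)=1$. So $U$ is a representation.

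Finally, $U(a,\cdot)$ and $\bar U(a,\cdot)$ are lower by Step 4, and
\[
\{U(a,\cdot)<r\}=\bigcup_{q\in\Q}\{\bar U(a,\cdot)>q\}\cap\{F<r+q\}\in\mathcal L.
\]
Thus preimages of open sets under $U(a,\cdot)$ lie in $\mathcal L$. This proves (a) and (b).
\end{proof}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:narrow}}]\label{pf:narrow}
We first prove the following.
\begin{quote}
$(*)$ Every open cover of $A$ has a finite subfamily such that any two clopen sets that agree on its union also agree on $W$.
\end{quote}
Pass to a countable subcover $V_1,V_2,\dots$. If $(*)$ fails, taking symmetric differences gives clopen sets $P_n$ that meet $W$ and miss $V_1\cup\dots\cup V_n$. Each point has a neighbourhood that meets only finitely many $P_n$. So the function $\varphi(a)=\max\{n:a\in P_n\}$, with $\max\emptyset=0$, is well defined and locally constant. Its level sets partition $A$ into open sets. But $\varphi$ is unbounded on $W$, which contradicts narrowness.

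(a) Given a clopen set $E$, apply $(*)$ to the members of a fixed countable base that are contained in $E$ or in $A\setminus E$. Record the resulting finite family, and which of its members lie in $E$. Two clopen sets with the same record have the same trace on $W$. There are only countably many records.

(b) Let $\theta\in J(L,H)$. By Lemma~\ref{lem:tight}(b), each action $a$ satisfies $a\prec_\theta H$ or $L\prec_\theta a$. By \CG\ and the compactness of $L$ and $H$, there are open neighbourhoods $V_a$ of $a$ and $N_a$ of $\theta$ such that $V_a\prec_\eta H$ for all $\eta\in N_a$, or $L\prec_\eta V_a$ for all $\eta\in N_a$. For $\eta\in N_a\cap J(L,H)$, the cuts $E_\eta$ and $E_\theta$ therefore agree on $V_a$. Apply $(*)$ to the cover $\{V_a\}$, and let $N$ be the intersection of the corresponding finitely many $N_a$. Then $E_\eta\cap W=E_\theta\cap W$ for all $\eta\in N\cap J(L,H)$.
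\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:one}}]\label{pf:one}
Fix an enumeration of a countable dense set $D$, and compact sets $K_1\subseteq K_2\subseteq\cdots$ with union $A$. In case (a), take the $K_n$ finite and use the separating family of all pairs of singletons. In case (b), use the separating family from Step 2 of the proof of Theorem~\ref{thm:tame}, which did not rely on tameness.

At a node $s$ of depth $n-1$, allow a bisection at each $y\in D$. Also allow, for each trace $T$ on $K_n$, an extension to the bracket $(L_s\cup T,\,H_s\cup(K_n\setminus T))$. Compact sets are narrow, so the tree is countable by Lemma~\ref{lem:narrow}(a). Give every node the domain $\Omega(L_s,H_s)$. Domains are open, hence cozero. In case (a) this follows from \PS, since the brackets are finite. In case (b) it follows from \CG\ and compactness.

The bisection at $y$ has weight one at $\theta$ if $y$ is the first point of $D$ with $L_s\prec_\theta y\prec_\theta H_s$, and weight zero otherwise. The extension with child $t$ has as its weight the indicator of $J(L_s,H_s)\cap\Omega_t$. By Lemma~\ref{lem:tight}(b), a parameter $\theta\in J(L_s,H_s)$ lies in $\Omega_t$ exactly when $T=E_\theta\cap K_n$. With Lemma~\ref{lem:tight}(a), this shows that the weights sum to one on $\Omega_s$. Each weight is the indicator of a difference of two open sets, and such a difference is $F_\sigma$.

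Condition (P1) is clear. Almost every run with finitely many bisections reaches a bracket that is tight at $\theta$. By Lemma~\ref{lem:tight}(b), all later moves are then extensions by traces of the same cut $E_\theta$. So (P2) holds with $E=E_\theta$, and Lemma~\ref{lem:scheme}(b) applies.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:notzero}}]\label{pf:notzero}
Identify $\Theta$ with the set of subsets of $\N$, and write $|\theta|\leq\infty$ for cardinality. The letters $\sigma$ and $\tau$ denote finite subsets of $\N$, and $\max\emptyset=0$. Let
\[
[\sigma]=\bigl\{\theta:\theta\cap\{1,\dots,\max\sigma\}=\sigma\bigr\}
\]
be the clopen set of parameters with initial segment $\sigma$. Fix a metric $d$ on $A$.

\emph{Step 1: blocks.} We find a point $z$, pairwise disjoint clopen \emph{blocks} $B_{\sigma,i}$ not containing $z$, where $i\in\{0,1\}$, and points $b_{\sigma,i}\in B_{\sigma,i}$, such that
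\begin{equation}\label{eq:limit}
b_{\sigma_n,1}\to z\quad\text{whenever}\quad|\sigma_n|\to\infty.
\end{equation}
In case (b) we also arrange that, for each $n$, the union of the blocks with $|\sigma|=n$ is clopen.

In case (a), let $z$ be a point that is not isolated. Since $A$ is countable, there are radii $r_k\downarrow0$ that are not values of $d(z,\cdot)$ and for which every annulus $\{a:r_{k+1}<d(z,a)<r_k\}$ is nonempty. These annuli are clopen. Assign them bijectively to the pairs $(\sigma,i)$ and choose a point in each.

In case (b), let $z$ have no narrow neighbourhood, and put $G_0=A$. Suppose $G_n$ is a clopen set containing $z$. The neighbourhood $N=\{a\in G_n:d(z,a)<2^{-n}\}$ meets infinitely many cells of some partition of $A$ into open sets. For each pair $(\sigma,i)$ with $|\sigma|=n$, choose a different cell that meets $N$ and omits $z$. Let $B_{\sigma,i}$ be its intersection with $G_n$, and pick $b_{\sigma,i}\in B_{\sigma,i}\cap N$. Any union of cells is clopen, so the union of these blocks is clopen. Remove it from $G_n$ to obtain $G_{n+1}$.

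\emph{Step 2: preferences.} Let $a\prec_\theta b$ mean $\rho_\theta(a)<\rho_\theta(b)$, where
\[
\rho_\theta(a)=
\begin{cases}
\min\{|\sigma|+i,\,|\theta|\}&\text{if $a\in B_{\sigma,i}$ and $\theta\in[\sigma]$,}\\
\infty&\text{otherwise.}
\end{cases}
\]
Axiom \axO\ is immediate. Note that $\rho_\theta\geq|\sigma|$ on $B_{\sigma,i}$ for every $\theta$. A parameter has at most one initial segment of each size. So for finite $r$, the set $\{\rho_\theta\leq r\}$ is a finite union of blocks and is clopen. This gives \axC.

For \PS, consider $\{\theta:a\prec_\theta b\}$. It is empty unless $a$ lies in a block $B_{\sigma,i}$. It then equals $[\sigma]$ if $b$ lies in no block. If $b\in B_{\tau,j}$, it equals $[\sigma]\setminus[\tau]$ when $|\sigma|+i\geq|\tau|+j$, and otherwise it equals
\[
([\sigma]\setminus[\tau])\cup\{\theta\in[\sigma]\cap[\tau]:|\theta|>|\sigma|+i\}.
\]
All these sets are open.

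In case (b) we check \CG. Let $a\prec_\theta b$, with $a\in B_{\sigma,i}$. If $b$ lies in a block, the comparison persists near $(\theta,a,b)$, by \PS\ and because every $\rho_\eta$ is constant on blocks. Otherwise $b$ lies in the open set $G_{|\sigma|+2}$, on which $\rho_\eta\geq|\sigma|+2$ for every $\eta$. Since $\rho_\eta\leq|\sigma|+1$ on $B_{\sigma,i}$ for $\eta\in[\sigma]$, the comparison holds throughout $[\sigma]\times B_{\sigma,i}\times G_{|\sigma|+2}$.

\emph{Step 3: no representation is separately continuous.} Suppose that $U$ is one, and put $g(a,\theta)=U(z,\theta)-U(a,\theta)$. Let $\sigma_0=\emptyset$. Since $b_{\sigma_0,0}\prec_{\sigma_0}z$, we may fix $\varepsilon$ with $0<\varepsilon<g(b_{\sigma_0,0},\sigma_0)$.

Suppose that $|\sigma_n|=n$ and $g(b_{\sigma_n,0},\sigma_n)>\varepsilon$. At the parameter $\sigma_n$, both $b_{\sigma_n,0}$ and $b_{\sigma_n,1}$ have $\rho$-value $n$. Hence $g(b_{\sigma_n,1},\sigma_n)>\varepsilon$. By continuity in the parameter, there is an integer $m_n\geq\max\sigma_n$ such that
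\begin{equation}\label{eq:persist}
g(b_{\sigma_n,1},\theta)>\varepsilon\quad\text{whenever}\quad\theta\cap\{1,\dots,m_n\}=\sigma_n.
\end{equation}
Put $\sigma_{n+1}=\sigma_n\cup\{m_n+1\}$. At the parameter $\sigma_{n+1}$, both $b_{\sigma_n,1}$ and $b_{\sigma_{n+1},0}$ have $\rho$-value $n+1$. So \eqref{eq:persist} gives $g(b_{\sigma_{n+1},0},\sigma_{n+1})>\varepsilon$, and the recursion continues.

The parameter $\theta^*=\bigcup_n\sigma_n$ satisfies the condition in \eqref{eq:persist} for every $n$. Thus $g(b_{\sigma_n,1},\theta^*)>\varepsilon$ for all $n$. By \eqref{eq:limit}, $U(\cdot,\theta^*)$ is discontinuous at $z$, a contradiction.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:infinite}}]\label{pf:infinite}
We use the following classical facts, all from \citet{Kechris}. Here $\Delta$ is the Cantor space and $\mathcal N=\N^{\N}$.
\begin{enumerate}
\item[(F1)] An uncountable Borel subset of a Polish space contains a copy of $\Delta$ (Theorem 13.6).
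\item[(F2)] A Borel subset of a Polish space that is not $\sigma$-compact contains a relatively closed copy of $\mathcal N$. (This is Hurewicz's theorem, Theorem 21.18, applied in a metrizable compactification.)
\item[(F3)] Every analytic subset of $\Delta$, and so every Borel subset, is the projection of a closed subset of $\mathcal N\times\Delta$ (Section 14.A).
\item[(F4)] For each countable $\xi\geq1$, some Borel subset of $\Delta$ is not $\mathbf\Sigma^0_\xi$ (Theorem 22.4).
\item[(F5)] There are disjoint coanalytic subsets of $\Delta$ that no Borel set separates (Section 35.A).
\end{enumerate}

Partition $A$ into nonempty clopen sets $A_0$ and $A_1$. In (a) let $A_0$ be uncountable. In (b) and (c) let $A_0$ fail to be $\sigma$-compact. Take a metric space $\Theta$, a set $S\subseteq\Theta$, and a closed set $Z\subseteq A_0\times\Theta$ that projects onto $\Theta$. Consider the preferences represented by
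\[
v(a,\theta)=
\begin{cases}
-\operatorname{dist}\bigl((a,\theta),Z\bigr)&\text{if }a\in A_0,\\
\mathbf 1[\theta\in S]&\text{if }a\in A_1.
\end{cases}
\]
Each $v(\cdot,\theta)$ is continuous, so \axO\ and \axC\ hold. Comparisons within $A_0$ come from a jointly continuous function, and the actions in $A_1$ are always mutually indifferent. For $a\in A_0$ and $b\in A_1$, we always have $a\precsim_\theta b$, and $b\precsim_\theta a$ holds exactly when $(a,\theta)$ belongs to
\[
Z'=\{(a,\theta)\in Z:\theta\notin S\}.
\]
So \PS\ holds if every section $\{\theta:(a,\theta)\in Z'\}$ is closed, and \CG\ holds if $Z'$ is closed.

Let $U$ be any representation that is continuous in the action. Fix $b\in A_1$ and a countable dense set $D_0\subseteq A_0$. At each $\theta$ the set $A_0$ has a best element, namely any $a$ with $(a,\theta)\in Z$. Its utility is $\sup_{y\in D_0}U(y,\theta)$, and $b$ is strictly preferred to it exactly when $\theta\in S$. Hence
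\begin{equation}\label{eq:S}
S=\bigcup_{n\in\N}\ \bigcap_{y\in D_0}\{\theta:U(b,\theta)-U(y,\theta)\geq1/n\}.
\end{equation}

(a) By (F1), take $\Theta$ to be a copy of $\Delta$ inside $A_0$. Let $Z=\{(\theta,\theta):\theta\in\Theta\}$ and let $S$ be nonmeasurable. The sections of $Z'$ have at most one point, so \PS\ holds. By \eqref{eq:S}, some $U(a,\cdot)$ is not measurable.

(b) By (F2), regard $\mathcal N$ as a closed subset of $A_0$. Let $\Theta=\Delta$ and, by (F4), let $S$ be Borel and not $\mathbf\Sigma^0_{\alpha+2}$. By (F3), there are closed sets $Z_0,Z_1\subseteq\mathcal N\times\Delta$ that project onto $S$ and $\Delta\setminus S$ respectively. Put $Z=Z_0\cup Z_1$. Then $Z'=Z_1$ is closed, so \CG\ holds. If $U$ were of class $\alpha$, each intersection in \eqref{eq:S} would be the complement of a $\mathbf\Sigma^0_{\alpha+1}$ set. Then $S$ would be $\mathbf\Sigma^0_{\alpha+2}$, a contradiction.

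(c) Let $S_0$ and $S_1$ be as in (F5). Put $\Theta=S_0\cup S_1$ and $S=S_0$, so that $S$ is not a Borel subset of $\Theta$. By (F3), choose closed subsets of $\mathcal N\times\Delta$ that project onto $\Delta\setminus S_1$ and $\Delta\setminus S_0$. Let $Z_0$ and $Z_1$ be their intersections with $\mathcal N\times\Theta$. These project onto $S$ and $\Theta\setminus S$. As in (b), \CG\ holds for $Z=Z_0\cup Z_1$. By \eqref{eq:S}, some $U(a,\cdot)$ is not Borel.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary~\ref{cor:joint}}]\label{pf:joint}
Necessity follows from Remarks~\ref{rem:relate} and~\ref{rem:necessary}. For sufficiency, note that $A$ is tame and that it has increasing compact subsets $K_n$ whose interiors cover $A$. Use these sets in the proof of Theorem~\ref{thm:tame}, and consider one of the resulting schemes.

If a node $t$ of depth $n$ has label $E\cap W_n$, with $E$ clopen, then the open sets $(\operatorname{int}K_n)\cap E$ and $(\operatorname{int}K_n)\setminus E$ lie in $L_t$ and $H_t$ respectively. So on a run with infinitely many extensions, each action eventually lies in $\operatorname{int}L_{s_n}\cup\operatorname{int}H_{s_n}$. Together with Step 1 of the proof of Lemma~\ref{lem:scheme}, this shows that \eqref{eq:u} remains true when $H_s^\theta$ and $L_s^\theta$ are replaced by their subsets
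\[
\operatorname{int}H_s\cup\bigcup_{h\in H_s}\{a:h\prec_\theta a\}\quad\text{and}\quad\operatorname{int}L_s\cup\bigcup_{l\in L_s}\{a:a\prec_\theta l\}.
\]
By \CG, membership of $a$ in either set is an open condition on $(a,\theta)$. Each $p_s$ is lower semicontinuous, so $u$ and $\bar u$ are lower semicontinuous on $A\times\Theta$. The same then holds for $U$ and $\bar U$ in \eqref{eq:U}. Their sum $F$ is continuous, so $U$ is jointly continuous.
\end{proof}

\end{document}
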